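# How small can the neural representation of a gapped ground state be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Soleimanifar, Bergamaschi and Preskill proved that an $n$-qubit state on a $D$-dimensional lattice with short-range conditional correlations has its measurement distribution represented by a neural network of depth $O(\log\log n)$ and width $n^{O(\log^{D-1}n)}$. We show that this width is optimal for general states and that a spectral gap reduces it. If a sign-free ground state has a stable gap and its conditional correlations decay between all regions, then three hidden layers of width $n^{\mathrm{poly}(\log\log n)}$ suffice in every dimension. Without stability the width is $n^{\log n\cdot\mathrm{poly}(\log\log n)}$. The same size bounds hold for complex wavefunctions, phases included, when measurement-induced entanglement is also short-range. Under the original hypothesis on conditional correlations, every gapped ground state in two dimensions admits width $n^{O(\sqrt{\log n})}$.

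## I. Introduction

A neural quantum state describes $|\psi\rangle=\sum_x\psi(x)|x\rangle$ through a classical network that returns an amplitude for each $x\in\{0,1\}^n$ [1]. Sampling, energy estimation and optimization all call this network repeatedly, so its size determines whether the description is useful.

Yang, Soleimanifar, Bergamaschi and Preskill [2] related this size to the distribution $p(x)=|\psi(x)|^2$. Their main theorem [2, Theorem II.1] assumes that the conditional mutual information (CMI) of $p$ decays exponentially on a $D$-dimensional lattice. It gives a network approximating $p$ to error $1/\mathrm{poly}(n)$ in $\ell_1$, with

$$\text{depth}=O(\log\log n),\qquad \text{width}=\exp\big(O(\log^Dn)\big).\tag{1}$$

The exponent arises because each conditional probability depends on a window of radius $O(\log n)$, and the network stores a table over that window. The cost remains quasi-polynomial in later extensions to mixed states [3] and to learning [4].

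We ask whether these tables can be compressed when $D\ge2$. For a ground state we find that they can. A much cruder model, with windows of radius $O(\log\log n)$, describes each large window up to a few local excitations, and the Hamiltonian limits how many occur.

**Result 1.** Sign-free, stably gapped ground states whose CMI decays between all regions have networks with three hidden layers and almost polynomial width in every dimension. A gap alone gives width $n^{\log n\cdot\mathrm{poly}(\log\log n)}$.

This is Theorem II.4, proved in Appendices B–D. It also treats complex phases, which the theorem of [2] does not address.

**Result 2.** Under the hypothesis of [2], gapped ground states obeying an area law have networks of the depth in (1) and asymptotically smaller width. This covers all gapped ground states in two dimensions that satisfy that hypothesis.

This is Theorem II.5, proved in Appendix E.

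**Result 3.** Under the hypothesis of [2] alone, two hidden layers suffice, and the width in (1) cannot be improved at any depth.

This is Theorem III.1, proved in Appendix F. The table compares the bounds, using terms defined in Section II.

| State | Decay of CMI | Hidden layers | Logarithm of width |
|---|---|---|---|
| Any [2] | sequential | $O(\log\log n)$ | $O(\log^Dn)$ |
| Any | sequential | 2 | $O(\log^Dn)$, optimal |
| Gapped, $D=2$ | sequential | $O(\log\log n)$ | $O(\log^{3/2}n)$ |
| Gapped, sign-free | uniform | 3 | $\log^2n\cdot\mathrm{poly}(\log\log n)$ |
| Stably gapped, sign-free | uniform | 3 | $\log n\cdot\mathrm{poly}(\log\log n)$ |

There are two other general routes to neural representations. Efficiently contractible tensor networks convert into neural networks [5]. Gapped square-grid ground states have projected entangled-pair approximations of polynomial bond dimension [6], but this does not by itself give an efficient contraction. Paul et al. [7] obtain width $n^{O(\omega)}$ at constant error, where the "Walshness" $\omega$ measures the number of excitations above a product state. That quantity is already extensive for the transverse-field Ising chain.

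## II. Gapped ground states with short-range conditional correlations

The qubits occupy $\Lambda=\{1,\dots,L\}^D$, with $n=L^D$ and $D\ge2$. Distances are in the maximum norm and logarithms are natural. Networks are feedforward, with real weights, hidden neurons $\mathrm{ReLU}(z)=\max(z,0)$ and an affine output. Implied constants may depend on $D$, on the error exponent $c$ and on the constants in the following definitions.

**Definition II.1 (Conditional independence).** For constants $a\ge0$ and $\xi>0$, consider the following bound on the classical CMI of $p$:

$$I(A:C|B)\le(2|A||C|)^a\,e^{-\mathrm{dist}(A,C)/\xi}.\tag{2}$$

We say $p$ has *uniform* conditional independence if (2) holds for all disjoint $A,B,C\subseteq\Lambda$.

We say $p$ has *sequential* conditional independence if, for each side length, the cubes of a regular tiling of $\Lambda$ can be ordered so that (2) holds whenever $A$ is a cube, $B$ consists of the earlier cubes touching $A$, and $C$ consists of the other earlier cubes.

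The sequential version is the property used in [2]. The uniform version is stronger. Like the conditions in [8, 9], it involves regions that are not contiguous.

**Definition II.2 (Gap and stability).** Let $H=\sum_{v\in\Lambda}h_v$, where $\|h_v\|\le1$ and $h_v$ acts within a constant distance of $v$. We call $H$ *gapped* if it has a unique ground state $\psi$, of energy $E_0$, and all other eigenvalues are at least $E_0+\Delta$ for a constant $\Delta>0$.

We call $H$ *stably gapped* if there is a constant $\kappa$ with the following property. For every $R\ge2$ and all Hermitian $V_v$ acting within distance $R$ of $v$ with $\|V_v\|\le R^{-\kappa}$, the operator $H+\sum_vV_v$ has a unique ground state and gap at least $\Delta$.

Michalakis and Zwolak [10] prove stability of this kind for gapped frustration-free Hamiltonians with a local gap and local topological quantum order. Simple examples are weak finite-range perturbations of $\sum_v|1\rangle\langle1|_v$ and their conjugates by local constant-depth circuits.

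We call $\psi$ *sign-free* if $\psi(x)\ge0$ for all $x$. For other states we also need to control the entanglement left after a measurement.

**Definition II.3 (Measurement-induced entanglement).** Let $\rho_{A|x_B}$ be the state of $A$ after measuring $B$ with outcome $x_B$. Measurement-induced entanglement is *short-range* if every partition $\Lambda=A\cup B\cup C$ satisfies

$$\mathbb E_{x_B}S(\rho_{A|x_B})\le(2|A|)^a\,e^{-\mathrm{dist}(A,C)/\xi}.\tag{3}$$

### A. Almost polynomial networks in every dimension

**Theorem II.4 (Neural quantum state from conditional independence and a gap).** Let $\psi$ be a gapped ground state whose distribution $p$ has uniform conditional independence. Assume that $\psi$ is sign-free or has short-range measurement-induced entanglement. Put $\nu=1$ if $H$ is stably gapped and $\nu=2$ otherwise. For every $c>0$ and all large $n$ there is a bound

$$\mathcal W=\exp\big((\log n)^\nu(\log\log n)^{O(1)}\big)$$

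for which the following hold.

(a) A network with three hidden layers and width at most $\mathcal W$ computes $\hat q>0$ with $\sum_x|\hat q(x)-p(x)|\le n^{-c}$.

(b) A network with at most $\mathcal W$ neurons computes a real function $\theta$ with $\|\psi-\sqrt{\hat q}\,e^{i\theta}\|_2\le n^{-c}$.

For sign-free states $\theta=0$. For other states we do not claim constant depth in (b).

The proof treats one patch of polylogarithmic diameter at a time, in three steps.

1. A constant number of layers of gates, of range $O(\log\log n)$, maps the patch to $|0\cdots0\rangle$ with error $1/\mathrm{polylog}(n)$. This is a coherent form of the patching constructions of Brandão and Kastoryano [8] and Napp et al. [9]. It is also related to Hastings' coherent Gibbs states [11].
2. Although that error is far too large, the erroneous part of the state is sparse. Up to probability $1/\mathrm{poly}(n)$, only $(\log n)^\nu\,\mathrm{poly}(\log\log n)$ qubits of the patch are excited.
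3. Each excitation multiplies the amplitude by a function of few bits. Every conditional probability therefore becomes a ratio of two polynomials of low degree.

Step 2 is the main estimate. Deriving concentration from a gap goes back to Gromov and Milman [12]. For gapped ground states, the bound of Kuwahara et al. [13] has a scale that grows as the square root of the volume. We remove this dependence on the volume by showing that the Hamiltonian creates new excitations mainly next to existing ones, using a splitting in the spirit of [10]. Step 3 resembles the weight truncation of [7], whose authors suggest extending their measure to finite-depth circuits. Here the truncation is made separately in each patch, so the total number of excitations may be large.

### B. Using an area law

The next result needs only sequential conditional independence and places no condition on signs. Write $\partial X$ for the set of lattice edges leaving $X$.

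**Theorem II.5 (Neural quantum state from an area law).** Let $\psi$ be a gapped ground state with $S(\rho_X)=O(|\partial X|)$ for all $X\subseteq\Lambda$, and let $p$ have sequential conditional independence. For every $c>0$ and all large $n$, a network of depth $O(\log\log n)$ and width

$$\exp\big(O(\log^{D-1}n+\log^{(D+1)/2}n)\big)$$

approximates $p$ within $n^{-c}$ in $\ell_1$.

A recent preprint [14] proves $S(\rho_X)=O(|\partial X|)$ for the unique ground state of every gapped, bounded, finite-range Hamiltonian on a finite induced subgraph of $\mathbb Z^2$. With that result the entropy hypothesis is automatic for $D=2$, and the width $n^{O(\log n)}$ in (1) becomes $n^{O(\sqrt{\log n})}$. We use [14] nowhere else.

The proof combines tensor contraction [5] with a bound on the spread of the entanglement spectrum. Up to logarithmic factors, that bound is due to Anshu, Harrow and Soleimanifar [15]. We derive the form we need by the iteration of Aida and Stroock [16].

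## III. States without a gapped Hamiltonian

**Theorem III.1 (Optimal width for general states).** Fix $c>0$ and let $n$ be large.

(a) If $p$ has sequential conditional independence, a network with two hidden layers and width $n^{O(\log^{D-1}n)}$ approximates $p$ within $n^{-c}$ in $\ell_1$.

(b) For every $\xi>0$ there is a sign-free state with uniform conditional independence, with $a=0$, for which every network achieving this error has $n^{\Omega(\log^{D-1}n)}$ neurons.

The states in (b) meet every hypothesis of Theorem II.4 except the one on the Hamiltonian, so that hypothesis cannot be dropped. They hide an arbitrary Boolean function at small amplitude in a cube of logarithmic side. Ge and Eisert [17] used a related counting argument to show that area laws do not imply efficient descriptions.

## IV. Outlook

*Polynomial size.* Theorem II.4 falls short of polynomial size by a factor $\mathrm{poly}(\log\log n)$ in the exponent. Our proof charges each excitation for a whole block. An analysis on several length scales might avoid this loss.

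*Topological order.* Uniform conditional independence fails for the toric code. We do not know whether Theorem II.4 holds under the sequential condition.

*Deriving conditional independence.* We assume the decay of CMI throughout. The question raised in [2], whether a gap forces such decay for sign-free Hamiltonians, is not settled here.

*Finding the weights.* Like the theorem of [2], our results concern existence. They give no guarantee for variational training.

## Appendix A: Preliminaries

Throughout, $n$ is large, $\delta=n^{-2c-3}$, and $\ell=\Theta(\log n)$ is the least integer with $(2n^2)^ae^{-\ell/\xi}\le\delta^2$. The first lemma is the chain-rule argument of [2] with approximate marginals.

**Lemma A.1.** Let $A_1,\dots,A_T$ be disjoint regions with union $\Omega$, and put $y=x_{\Lambda\setminus\Omega}$. For each $t$, split $(\Lambda\setminus\Omega)\cup A_1\cup\dots\cup A_{t-1}$ into $B_t$ and $C_t$. Suppose $I(A_t:C_t|B_t)\le\varepsilon^2$, and let $\tilde p_t>0$ satisfy $\|\tilde p_t-p_{A_t\cup B_t}\|_1\le\varepsilon$. Define

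$$q_t(x_{A_t}|x_{B_t})=\frac{\tilde p_t(x_{A_t},x_{B_t})}{\sum_{x'}\tilde p_t(x',x_{B_t})},\qquad q(x)=p(y)\prod_tq_t(x_{A_t}|x_{B_t}).\tag{A1}$$

Then $q$ is a distribution and $\|p-q\|_1\le4T\varepsilon$.

*Proof.* Replace the true conditionals by the $q_t$ one at a time, starting from the last. This gives

$$\|p-q\|_1\le\sum_t\mathbb E_p\big\|p(\cdot|x_{B_t},x_{C_t})-q_t(\cdot|x_{B_t})\big\|_1.$$

By Pinsker's inequality, dropping $x_{C_t}$ costs at most $\sqrt2\,\varepsilon$. Passing from $p(\cdot|x_{B_t})$ to $q_t$ costs at most the $\ell_1$ error of $\tilde p_t$ plus that of its marginal on $B_t$, hence at most $2\varepsilon$. ∎

**Lemma A.2.**

(i) All polynomials of degree at most $d$ in $m$ bits are affine combinations of the same $(m+1)^d$ or fewer first-layer neurons.

(ii) One hidden layer of width $\mathrm{poly}(n)$ approximates $\log$ on $[e^{-n},e^n]$ within $\delta$. The same holds for $\exp$ on $[-3n^2,1]$ within a factor $e^{\pm\delta}$.

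(iii) If $z$ takes finitely many values, two neurons compute the indicator of $z>0$.

*Proof.* For (i), use $\prod_{i\in J}x_i=\mathrm{ReLU}(\sum_{i\in J}x_i-|J|+1)$. For (ii), interpolate linearly at the points $e^{j\delta}$ and $j\delta$ respectively, with one neuron per point. For (iii), use $(\mathrm{ReLU}(z)-\mathrm{ReLU}(z-\mu))/\mu$, where $\mu>0$ is at most every positive value of $z$. ∎

For Hermitian $F$, the eigenvalue equation and the gap give

$$\Delta\big(\langle F^2\rangle-\langle F\rangle^2\big)\le\langle F(H-E_0)F\rangle=-\tfrac12\langle[F,[F,H]]\rangle,\tag{A2}$$

where brackets denote ground state expectations.

## Appendix B: Disentangling a patch

The hypotheses of Theorem II.4 are in force in Appendices B–D.

### 1. Blocks and patches

Tile $\Lambda$ by *blocks*, which are cubes of side $r=\lceil K\log\log n\rceil$ truncated at the boundary. The constant $K$ is chosen in Lemma B.2. Index the blocks by $\mathbb Z^D$, color them by their indices modulo 2, and order the $2^D$ colors. Blocks that touch, even at a corner, have different colors. Blocks that do not touch are more than $r$ apart.

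The *parents* of a block $A$ are the blocks of smaller color that touch it. Their union is $B(A)$. Since colors are monotone along a chain of parents, all ancestors and descendants of $A$ lie within distance $O(r)$ of it.

A *patch* is a nonempty union $X$ of blocks that has diameter at most $(\log n)^{D+2}$ and contains the parents of each of its blocks. Given $X$, let $\Omega$ consist of the blocks within distance $\log^2n$ of $X$ and all their descendants. For every fixed $K$ and large $n$,

$$|\Omega|\le N:=\lceil(\log n)^{D(D+2)+1}\rceil.$$

Let $\pi_A(x_A|x_{B(A)})$ be the conditional distribution obtained from $p_{A\cup B(A)}$ after adding $1/n$ times the uniform distribution. Then $\pi_A\ge n^{-2}$.

Let $U_A$ be a gate on $A$, controlled by $x_{B(A)}$, that applies a unitary $u_A(x_{B(A)})$ sending $|0\rangle_A$ to $\sum_{x_A}\sqrt{\pi_A}\,|x_A\rangle$. Gates of the same color commute. For a union $Y$ of blocks, $U_Y$ applies its gates in increasing order of color. No gate of a patch $X$ is controlled from outside $X$, so

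$$U_\Omega=U_{\Omega\setminus X}U_X.\tag{B1}$$

### 2. Gluing phases

This subsection is not needed for sign-free states. Put $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=1$. If $z'=|z'|u$ with $|u|=1$, the triangle inequality gives

$$|z|\,|\operatorname{sgn}z-u|\le2|z-z'|.\tag{B2}$$

A function $g$ of modulus one is an *$\varepsilon$-phase for a region $E$* if $\mathbb E_p|\operatorname{sgn}\psi-g\gamma|\le\varepsilon$ for some function $\gamma$ of modulus one that does not depend on $x_E$.

Apply (3) with $A=E$ and with $B$ the other sites within distance $t$ of $E$. Keep the leading Schmidt term for each $x_B$. Since $1-\|\rho\|\le S(\rho)$, we obtain a vector $f\gamma$ of norm at most one with

$$\|\psi-f\gamma\|^2\le(2|E|)^ae^{-t/\xi}.\tag{B3}$$

Here $f$ depends only on sites within distance $t$ of $E$, and $\gamma$ does not depend on $x_E$. By (B2) and Cauchy–Schwarz, $\operatorname{sgn}f$ is a $2\|\psi-f\gamma\|$-phase for $E$.

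Now let $q$ have the form (A1). Say that $A_s$ *feeds* $A_t$ if it meets $B_t$. Let $E_t$ be the union of $A_t$ and all regions reachable from it by this relation. Given seeds $\omega\in[0,1]^T$, form $x^{(t)}$ from $x$ by keeping $y,x_{A_1},\dots,x_{A_t}$ and regenerating the later regions in order. Region $A_s$ is generated by applying the inverse distribution function of $q_s$ to $\omega_s$.

**Lemma B.1.** Suppose $\|p-q\|_1\le\varepsilon$ and each $g_t$ is an $\varepsilon$-phase for $E_t$. Then for some $\omega$,

$$\Phi(x)=\prod_{t=1}^Tg_t(x^{(t)})\,\overline{g_t(x^{(t-1)})}\tag{B4}$$

is an $8T\varepsilon$-phase for $\Omega$.

*Proof.* Let $\gamma_t$ be the function accompanying $g_t$, and put $e_t=|\operatorname{sgn}\psi-g_t\gamma_t|\le2$. The strings $x^{(t)}$ and $x^{(t-1)}$ agree outside $E_t$, because each later region outside $E_t$ receives the same inputs and the same seed. So $\gamma_t$ takes the same value on both. Since $x^{(T)}=x$, telescoping gives

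$$|\operatorname{sgn}\psi(x)-\Phi(x)\operatorname{sgn}\psi(x^{(0)})|\le\sum_t\big(e_t(x^{(t)})+e_t(x^{(t-1)})\big).$$

If $x\sim q$ and $\omega$ is independent and uniform, every $x^{(t)}$ has law $q$. The right side then has mean at most $6T\varepsilon$. Taking $x\sim p$ instead adds at most $2\varepsilon$ to the mean of the left side. Fix an $\omega$ that does at least as well as the average. The string $x^{(0)}$ then depends only on $y$, as required. ∎

### 3. The disentangling circuit

**Lemma B.2.** For a large enough constant $K$, every patch admits a unitary $U=\Phi U_\Omega$ and a unit vector $\chi$ with

$$\|U^\dagger\psi-|0\rangle_\Omega\otimes\chi\|\le N^{-2}.\tag{B5}$$

Here $\Phi$ is a product of at most $N$ diagonal unitaries, each with support of diameter $O(r)$.

*Proof.* We first remove $|C|$ from the prefactor in (2). Split $C$ into its parts at each distance $t$ from $A$. Such a part has at most $|A|(2t+1)^D$ sites. The chain rule and (2) give

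$$I(A:C|B)=O\big(|A|^{2a}e^{-\mathrm{dist}(A,C)/2\xi}\big).\tag{B6}$$

Order the blocks $A_t$ of $\Omega$ by color and take $B_t=B(A_t)$. A block touching $A_t$ is either a parent or a child, and children are later blocks of $\Omega$. Hence $\mathrm{dist}(A_t,C_t)>r$.

Put $\varepsilon=N^{-7}$. For large $K$, (B6) is at most $\varepsilon^2$. Lemma A.1 then shows that $q=p(y)\prod_{A\subseteq\Omega}\pi_A$ satisfies

$$\|\sqrt p-\sqrt q\|^2\le\|p-q\|_1\le4N\varepsilon.$$

Moreover $\sqrt q=U_\Omega(|0\rangle_\Omega\otimes\sqrt{p_{\Lambda\setminus\Omega}})$. This proves the sign-free case with $\Phi=1$.

Otherwise, each $E_t$ has diameter $O(r)$. For large $K$, (B3) with distance $r$ supplies an $\varepsilon$-phase $g_t$ for $E_t$. Lemma B.1 gives a $32N^2\varepsilon$-phase $\Phi$ for $\Omega$, with an accompanying function $\gamma(y)$. A block of $x^{(t)}$ depends only on the values of $x$ on that block and its ancestors. So each factor of (B4) has support of diameter $O(r)$. Finally,

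$$\|\psi-\Phi\gamma\sqrt q\|\le(64N^2\varepsilon)^{1/2}+(4N\varepsilon)^{1/2}\le N^{-2}.$$

Take $\chi=\gamma\sqrt{p_{\Lambda\setminus\Omega}}$. ∎

## Appendix C: The gap limits the number of excitations

Fix a patch $X$ and its unitary $U$. Write $\tilde\psi=U^\dagger\psi$, $\tilde H=U^\dagger HU$ and $\hat n_v=|1\rangle\langle1|_v$.

**Proposition C.1.** Let $\Pi_k$ project onto $\sum_{v\in X}\hat n_v\le k$. There is $k=(\log n)^\nu(\log\log n)^{O(1)}$, independent of $X$, such that $\|(1-\Pi_k)\tilde\psi\|\le\delta$.

*Proof.* The circuit $U$ has at most $2^D+1$ layers of commuting gates of diameter $O(r)$. So there is an integer $R=O(r)$, with $R\ge2$, such that both $U^\dagger h_vU$ and $U\hat n_vU^\dagger$ act within distance $R$ of $v$. The letter $M$ denotes bounds of size $R^{O(1)}$ that may change from line to line. Expectations and probabilities refer to $\tilde\psi$.

Define the weighted count

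$$W=\sum_vw_v\hat n_v,\qquad w_v=e^{-\mathrm{dist}(v,X)/R}.$$

Call $v$ *near* if $\mathrm{dist}(v,X)\le\frac12\log^2n$. There are at most $N$ near sites, and every other site has $w_v\le n^{-2}$. By (B5),

$$\varepsilon_0:=\|W\tilde\psi\|\le1/N+1/n.\tag{C1}$$

In particular $\Pr(W\ge1)\le1/2$.

*Step 1: A normal form for $\tilde H$.* Let $Y_v$ be the ball of radius $2R$ around $v$, and put $Q_v=1-|0\rangle\langle0|_{Y_v}$. We claim that

$$\tilde H=\text{const}+\sum_v(K_v+F_v),\qquad K_v=Q_vK_vQ_v,\qquad F_v=|\phi_v\rangle\langle0|_{Y_v}+\text{h.c.},\tag{C2}$$

where $K_v$ acts on $Y_v$ and $\|K_v\|,\|\phi_v\|\le M$. We also claim $\|\phi_v\|\le MN^{-2}$ for near $v$.

Take a term $U^\dagger h_iU$, acting on the ball $Z$ of radius $R$ around $i$. Subtract its expectation in $|0\rangle_Z$ and call the result $h$. With $Q=1-|0\rangle\langle0|_Z$ and $\phi=h|0\rangle_Z$,

$$h=QhQ+|\phi\rangle\langle0|_Z+|0\rangle\langle\phi|_Z.$$

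Assign $QhQ$ to $K_i$. Fix an order on $\Lambda$ and write $\phi=\sum_{v\in Z}\phi_{i,v}$, where $\phi_{i,v}$ is the component on strings whose first 1 is at $v$. Since $Z\subseteq Y_v$,

$$|\phi_{i,v}\rangle\langle0|_Z=|\phi_{i,v}\otimes0\rangle\langle0|_{Y_v}+|\phi_{i,v}\rangle\langle0|_Z\otimes\big(1-|0\rangle\langle0|_{Y_v\setminus Z}\big).$$

The last term is unchanged by multiplication by $Q_v$ on either side. Assign it and its adjoint to $K_v$, and put $\phi_v=\sum_i\phi_{i,v}\otimes0$. This gives (C2) with the bounds $M$.

For near $v$, let $O=|0\rangle\langle\phi_v|_{Y_v}$. The vectors $\phi_v$, extended by zeros, are orthogonal to each other and to $|0^n\rangle$. Therefore

$$\langle0^n|[O,\tilde H]|0^n\rangle=\|\phi_v\|^2.$$

The same commutator has expectation zero in the eigenvector $\tilde\psi$. It has norm at most $M\|\phi_v\|$ and acts within distance $4R$ of $v$, hence inside $\Omega$. By (B5), $\|\phi_v\|^2\le2N^{-2}M\|\phi_v\|$. This proves the claim, and it follows that

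$$\sum_vw_v^2\|F_v\|\le M.\tag{C3}$$

*Step 2: An upper bound on the energy of the tail.* Let $\beta=(4R+1)^D\ge|Y_v|$. For $s\ge1$ and $\tau>0$, let $f$ be zero below $s$, one above $s+\tau$, and linear in between. Put

$$\mathcal E=\langle f(W)(\tilde H-E_0)f(W)\rangle.$$

Fix $v$ and split $W=W_{\rm in}+W_{\rm out}$ into its parts inside and outside $Y_v$. Weights in $Y_v$ differ from $w_v$ by a factor of at most $e^2$, so $0\le W_{\rm in}\le\min(\beta,e^2\beta w_v)$.

Both $K_v$ and $F_v$ commute with $W_{\rm out}$. On the eigenspace $W_{\rm out}=t$, the spectrum of $f(W)$ lies in an interval of length $e^2\beta w_v/\tau$. Each commutator with $f(W)$ multiplies norms by at most this length. Furthermore, $f(W)$ is constant on that eigenspace unless $s-\beta\le t\le s+\tau$.

Let $J$ project onto $s-\beta\le W\le s+\tau+\beta$. Since $Q_v$ is diagonal and $K_v=Q_vK_vQ_v$, these observations give

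$$\big|\langle[f(W),[f(W),K_v+F_v]]\rangle\big|\le\frac{Mw_v^2}{\tau^2}\big(\langle JQ_v\rangle+\|F_v\|\langle J\rangle\big).$$

Also $\sum_vw_v^2Q_v\le\sum_vw_v\sum_{i\in Y_v}\hat n_i\le e^2\beta W$. Summing over $v$ and using (A2) and (C3), we obtain

$$\mathcal E\le M\,\frac{s+\tau+\beta+1}{\tau^2}\,\Pr(W\ge s-\beta).\tag{C4}$$

*Step 3: Lower bounds on the same energy.* By Cauchy–Schwarz, $\langle f(W)\rangle^2\le\Pr(W\ge1)\langle f(W)^2\rangle$. So (A2) gives

$$\mathcal E\ge\tfrac12\Delta\Pr(W\ge s+\tau).\tag{C5}$$

Suppose now that $H$ is stably gapped. For $0\le t\le1$, the operator $H-tR^{-\kappa}UWU^\dagger$ has a unique ground state and gap at least $\Delta$. Let $e(t)$ be its ground energy. Applying this operator to $\psi$ and using (C1) shows that it has an eigenvalue within $\varepsilon_0$ of $E_0$. Hence

$$e(t)\ge E_0-\varepsilon_0\qquad\text{or}\qquad e(t)\le E_0+\varepsilon_0-\Delta.$$

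For large $n$ these ranges are separated. Since $e$ is continuous and $e(0)=E_0$, the first alternative holds for all $t$. At $t=1$ it implies $\tilde H-E_0\ge R^{-\kappa}W-1$. The vector $f(W)\tilde\psi$ is supported on $W\ge s$, so for $s\ge2R^\kappa$,

$$\mathcal E\ge\tfrac12R^{-\kappa}s\,\Pr(W\ge s+\tau).\tag{C6}$$

*Step 4: Iteration.* Let $k_m=k_1m^\nu$ for $m\ge1$, where $k_1\ge2\beta$, and also $k_1\ge2R^\kappa$ in the stable case. Take $s=k_m+\beta$ and $s+\tau=k_{m+1}$. Then $\tau\ge k_1m^{\nu-1}/2$ and $s+\tau+\beta+1\le5k_1m^\nu$. Thus (C4) becomes

$$\mathcal E\le\frac{20M\,m^{2-\nu}}{k_1}\Pr(W\ge k_m).$$

For $\nu=2$, (C5) gives $\Pr(W\ge k_{m+1})\le\frac{40M}{\Delta k_1}\Pr(W\ge k_m)$. For $\nu=1$, (C6) gives the same inequality with the factor $40MR^\kappa/k_1^2$. In either case some $k_1=R^{O(1)}$ makes the factor at most $1/2$. Therefore

$$\Pr(W\ge k_1m^\nu)\le2^{-m}.$$

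Take $m=\lceil2\log_2(1/\delta)\rceil$ and use $W\ge\sum_{v\in X}\hat n_v$. ∎

## Appendix D: From few excitations to neural networks

### 1. Polynomials of low degree

Put $d=(2k+1)(3r)^D$, so that $d=(\log n)^\nu(\log\log n)^{O(1)}$. For a patch $X$ let $\alpha_X=\prod_{A\subseteq X}\sqrt{\pi_A}$. Then $\alpha_X^2$ is a distribution on the bits of $X$, and $\alpha_X^2\ge n^{-2N}$.

**Lemma D.1.** Let $X$ be a patch.

(i) There is a polynomial $G$ in $x_X$, of degree at most $2k(3r)^D$, with $0\le G\le n^{2N}$ and $\|\alpha_X^2G-p_X\|_1\le2\delta$.

(ii) Suppose (3) holds and $X$ contains all sites within distance $\ell$ of a region $E$. Then $E$ has an $O(\delta)$-phase of the form $\Phi_E\operatorname{sgn}P$. Here $P$ is a complex polynomial in $x_X$ of degree at most $d$, and $\Phi_E$ is a product of at most $N$ functions of modulus one, each depending on $O(r^D)$ bits.

*Proof.* Write $\Pi_k\tilde\psi=\sum_z|z\rangle_X\otimes\chi_z$, where $z$ has at most $k$ ones. The vector $\psi'=U\Pi_k\tilde\psi$ has norm at most one and is within $\delta$ of $\psi$.

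Each block is the target of exactly one gate, and its parents are already fixed when that gate acts. Hence

$$\langle x_X|U_X|z\rangle=\prod_{A\subseteq X}\langle x_A|u_A(x_{B(A)})|z_A\rangle=\alpha_XP_z,$$

where

$$P_z=\prod_{A:\,z_A\ne0}\frac{\langle x_A|u_A(x_{B(A)})|z_A\rangle}{\sqrt{\pi_A(x_A|x_{B(A)})}}.$$

The function $P_z$ depends on at most $k(3r)^D$ bits, so it is a polynomial of at most that degree.

By (B1), the rest of $U$ is $\Phi U_{\Omega\setminus X}$, which commutes with measuring $x_X$. The marginal of $|\psi'|^2$ on $X$ is therefore $\alpha_X^2G$, with $G=\|\sum_zP_z\chi_z\|^2$. This proves (i).

For (ii), let $\Phi_E$ collect the factors of $\Phi$ that depend on $x_E$. They are supported in $X$ because $r=o(\ell)$. For fixed $x_X$, the other factors and $U_{\Omega\setminus X}$ form a unitary $\mathcal V$ on $\Lambda\setminus X$ that does not depend on $x_E$.

Take $f\gamma$ from (B3) with distance $\ell$. Then $\|\psi-f\gamma\|\le\delta$, and $\operatorname{sgn}f$ is a $2\delta$-phase for $E$. Applying $\mathcal V^\dagger$ to $f\gamma$ and to $\psi'$ gives the vector-valued functions

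$$b(x_X)=f(x_X)\,\Gamma(x_{X\setminus E}),\qquad b'(x_X)=\Phi_E\,\alpha_X\sum_zP_z\chi_z,$$

where $\Gamma=\mathcal V^\dagger\gamma(x_{X\setminus E},\cdot)$. They satisfy $\sum_{x_X}\|b-b'\|^2\le4\delta^2$. The function $\|b\|^2$ has sum at most one and is within $2\delta$ of $p_X$ in $\ell_1$.

Let $\zeta$ be a standard complex Gaussian vector, and put $P=\sum_z\langle\zeta,\chi_z\rangle P_z$. Where $b\ne0$, (B2) gives

$$\mathbb E_\zeta\big|\operatorname{sgn}f\,\operatorname{sgn}\langle\zeta,\Gamma\rangle-\Phi_E\operatorname{sgn}P\big|\le2\,\mathbb E_\zeta\frac{|\langle\zeta,b-b'\rangle|}{|\langle\zeta,b\rangle|}=O\Big(\frac{\|b-b'\|}{\|b\|}\Big).$$

The last step is Hölder's inequality with exponents $3$ and $3/2$. It uses that the modulus of a complex Gaussian has a finite moment of order $-3/2$.

Summing with weights $\|b\|^2$ gives $O(\delta)$ by Cauchy–Schwarz. Changing the weights to $p_X$ adds at most $4\delta$. Fix a $\zeta$ attaining this bound. Since $\operatorname{sgn}\langle\zeta,\Gamma\rangle$ does not depend on $x_E$, (ii) follows. ∎

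### 2. Proof of Theorem II.4(a)

The *class* of a block is its index modulo $2\ell$, which determines its color. List all blocks of $\Lambda$ as $A_1,\dots,A_T$, sorted by color and then by class. Let $B_t$ consist of the earlier blocks within distance $\ell$ of $A_t$ and their ancestors. Then $X_t=A_t\cup B_t$ is a patch, and (2) gives $I(A_t:C_t|B_t)\le\delta^2$.

Take $G_t$ from Lemma D.1(i). Apply Lemma A.1 with $\tilde p_t=\alpha_{X_t}^2(G_t+\delta)$ and $\varepsilon=3\delta$. The only factor of $\alpha_{X_t}^2$ that depends on $x_{A_t}$ is $\pi_{A_t}$. Consequently

$$q_t=\frac{\pi_{A_t}(G_t+\delta)}{\sum_{x_{A_t}}\pi_{A_t}(G_t+\delta)},\qquad q=\prod_tq_t,\qquad\|p-q\|_1\le12n\delta.\tag{D1}$$

Each numerator and denominator is a polynomial of degree at most $d$ in at most $N$ bits. On every input its value lies in $[\delta n^{-2},2n^{2N}]\subseteq[e^{-n},e^n]$.

Now apply Lemma A.2. The first hidden layer computes these polynomials exactly, with at most $n(N+1)^d$ neurons. The second approximates their logarithms, whose signed sum is within $2n\delta$ of $\log q\in[-2n^2,0]$. The third approximates the exponential of this sum.

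The output $\hat q$ is within a factor $e^{\pm(2n+1)\delta}$ of $q$ on every input. Hence $\|\hat q-p\|_1=O(n\delta)\le n^{-c}$. The width is $\mathrm{poly}(n)(N+1)^d$, which has the stated form because $\log N=O(\log\log n)$. ∎

### 3. Proof of Theorem II.4(b)

We have $\|\sqrt p-\sqrt{\hat q}\|^2=O(n\delta)$, which settles the sign-free case.

Otherwise we apply Lemma B.1 to the distribution (D1) on the whole lattice. Distinct blocks of the same class are more than $\ell$ apart, so $B_t$ contains only blocks of strictly earlier classes. A chain of blocks, each feeding the next, therefore has at most $(2\ell)^D$ steps, each of length $O(\ell)$. Thus $E_t$ has diameter $O(\ell^{D+1})$, and its $\ell$-neighborhood lies in a patch.

Lemma D.1(ii) supplies the functions $g_t$. Lemma B.1 then shows that (B4) is an $O(n^2\delta)$-phase for $\Lambda$. Its accompanying function $\gamma$ is a constant.

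It remains to evaluate the angle of (B4) with the seeds fixed. By (D1), regenerating a block requires at most $2^{r^D}\le n$ comparisons between polynomials of degree at most $d$ in at most $N$ bits. The angle of $\operatorname{sgn}P$ is found within $\delta$ by $\mathrm{poly}(n)$ sign tests on linear combinations of $\operatorname{Re}P$ and $\operatorname{Im}P$. Each factor of $\Phi_E$ is a table with at most $n$ entries.

There are $O(n^2)$ regenerations and $O(n)$ evaluations of the $g_t$. By Lemma A.2(i) and (iii), all of this takes $\mathrm{poly}(n)(N+1)^d$ neurons. Adding the angles with their signs, together with the angle of $\gamma$, gives $\theta$ with $\mathbb E_p|\operatorname{sgn}\psi-e^{i\theta}|=O(n^2\delta)$. Therefore

$$\|\psi-\sqrt{\hat q}\,e^{i\theta}\|\le\big(2\,\mathbb E_p|\operatorname{sgn}\psi-e^{i\theta}|\big)^{1/2}+\|\sqrt p-\sqrt{\hat q}\|=O(n\sqrt\delta)\le n^{-c}.\qquad∎$$

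## Appendix E: From an area law to neural networks

**Lemma E.1 (cf. [15]).** Let $\psi$ be a gapped ground state, and suppose at most $g$ terms of $H$ cross the boundary of a region $X$, where $g\ge1$. There is a projector $\Pi$ on $X$ with $\|(1-\Pi)\psi\|\le\delta$ and

$$\log\operatorname{rank}\Pi\le S(\rho_X)+O\big(\sqrt g\,\log(1/\delta)\big).$$

*Proof.* Let $\lambda_i$ be the nonzero eigenvalues of $\rho_X$, and put $Z(t)=\sum_i\lambda_i^{1-t}$. For $0<s\le1/4$, apply (A2) to $F=\rho_X^{-s}$, taken to be zero on the kernel. The variance of $F$ is $Z(2s)-Z(s)^2$.

Terms of $H$ outside $X$ commute with $F$. Terms inside $X$ contribute zero because $[F,\rho_X]=0$. Each crossing term is a combination of $O(1)$ Pauli products $O\otimes O'$ with bounded coefficients. In the Schmidt bases, the double commutator with such a product has expectation

$$\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,(\lambda_i^{-s}-\lambda_j^{-s})^2\,O_{ij}O'_{ij}.$$

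Comparing power series gives $\cosh(su)-1\le16s^2\cosh((\frac12-s)u)$. With $u=\log(\lambda_i/\lambda_j)$ this reads

$$\sqrt{\lambda_i\lambda_j}\,(\lambda_i^{-s}-\lambda_j^{-s})^2\le16s^2(\lambda_i^{1-2s}+\lambda_j^{1-2s}).$$

The row and column sums of $|O_{ij}O'_{ij}|$ are at most one. Hence $Z(2s)-Z(s)^2\le C_0gs^2Z(2s)$ for a constant $C_0\ge4$.

Put $\varphi(t)=t^{-1}\log Z(t)$, which tends to $S(\rho_X)$ as $t\to0$. When $C_0gs^2\le1/2$, the last inequality gives $\varphi(2s)\le\varphi(s)+C_0gs$. Take $t=(C_0g)^{-1/2}$ and sum over $s=t/2,t/4,\dots$. This gives $\log Z(t)\le tS(\rho_X)+1$, and so

$$\sum_{\lambda_i<e^{-b}}\lambda_i\le e^{-tb}Z(t)\le e^{1-t(b-S(\rho_X))}.$$

Choose $b$ to make the right side $\delta^2$. At most $e^b$ eigenvalues remain. ∎

*Proof of Theorem II.5.* Take the ordered cubes $A_t$ of side $\ell$, and let $B_t$ be the union of the earlier cubes touching $A_t$. List the $m=O(\ell^D)$ sites of $B_t\cup A_t$ cube by cube, with $A_t$ last and in lexicographic order within each cube. Each prefix $X_j$ has $|\partial X_j|=O(\ell^{D-1})$. Lemma E.1 gives projectors $\Pi_j=V_jV_j^\dagger$ on $X_j$, where $V_j$ is an isometry of rank at most

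$$\mathcal R=\exp\big(O(\ell^{D-1}+\ell^{(D+1)/2})\big).$$

The vector $\psi'=\Pi_1\cdots\Pi_m\psi$ is within $m\delta$ of $\psi$. As in [18], it has a matrix product form. With $V_0=1$ and $M_j(x_j)=(V_{j-1}^\dagger\otimes\langle x_j|)V_j$, the marginal of $|\psi'|^2$ on $X_m$ is

$$\|M_1(x_1)\cdots M_m(x_m)\,M_{m+1}\|^2,\qquad M_{m+1}=(V_m^\dagger\rho_{X_m}V_m)^{1/2}.$$

All these matrices have norm at most one. Round their entries to $n$ binary places and add $2^{-n}$ to the expression, obtaining $\tilde p_t>0$. This changes the function by $O(2^mm\mathcal R\,2^{-n})\le\delta$ in $\ell_1$. Lemma A.1 now gives $\|p-q\|_1=O(nm\delta)$.

Both the numerator and the denominator of $q_t$ are a constant plus a product of $O(m)$ matrices, each selected by at most one input bit. In the denominator, the sum over $x_{A_t}$ is absorbed into one precomputed matrix. Evaluate each product along a binary tree of depth $O(\log m)=O(\log\log n)$.

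Iterated addition, iterated multiplication and division of integers have threshold circuits of constant depth and polynomial size [19]. So a threshold circuit of depth $O(\log\log n)$ and size $\mathrm{poly}(n,\mathcal R)$ computes $q(x)$ to $2n$ binary places. This truncation adds at most $2^{-n}$ to the $\ell_1$ error. Lemma A.2(iii) converts the circuit into a network, whose affine output assembles the digits. ∎

## Appendix F: General states

*Proof of Theorem III.1(a).* Use the ordered cubes of side $\ell$. Apply Lemma A.1 with $\tilde p_t$ equal to $p_{A_t\cup B_t}$ plus $\delta$ times the uniform distribution. Then $\|p-q\|_1\le4n\delta$, and $\log q\in[-n^2,0]$ is a sum of at most $n$ functions of at most $(3\ell)^D$ bits each. One hidden layer with $n2^{(3\ell)^D}$ neurons computes it, using one neuron per monomial. A second layer approximates its exponential by Lemma A.2(ii). ∎

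*Proof of Theorem III.1(b).* Put $\mu=10n^{-c}$. Choose a cube $Q\subseteq\Lambda$ of side $\ell_0=\lfloor2\xi\log(1/\mu)\rfloor$, and let $m=\ell_0^D-1$. Write $x=(x_0,y,w)$, where $x_0$ is one bit of $Q$, $y$ holds its other $m$ bits, and $w$ holds the bits outside $Q$. For each $f:\{0,1\}^m\to\{\pm1\}$ define

$$p_f(x)=2^{-n}\big(1+\mu(-1)^{x_0}f(y)\big),\qquad\psi_f=\sqrt{p_f}.$$

The bits outside $Q$ are independent of each other and of $Q$. So $I(A:C|B)=0$ unless both $A$ and $C$ meet $Q$. In that case $\mathrm{dist}(A,C)\le\ell_0$. Writing $\mathrm H$ for Shannon entropy,

$$I(A:C|B)\le|A|\log2-\mathrm H(A|BC)\le n\log2-\mathrm H(p_f)\le\mu^2\le e^{-\ell_0/\xi}.$$

The third inequality bounds the relative entropy to the uniform distribution by the $\chi^2$ divergence. Thus (2) holds for all triples with $a=0$.

Suppose every $p_f$ is approximated within $n^{-c}$ by a network $q$ with at most $s$ neurons. Each pair $(y,w)$ for which the sign of $q(0,y,w)-2^{-n}$ differs from $f(y)$ contributes at least $\mu2^{-n}$ to the error. At most one fifth of the pairs can do so. Fixing a suitable $w$ gives a network on $m$ inputs whose sign agrees with $f$ on at least four fifths of them.

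A Hamming ball of relative radius $1/5$ contains at most $2^{0.73\cdot2^m}$ functions. So networks with $s$ neurons must realize at least $2^{0.27\cdot2^m}$ sign patterns on $\{0,1\}^m$.

We count these patterns as in [20]. By Warren's bound in the form given there, $J$ polynomials of degree at most $b$ in $u$ real variables take at most $(8ebJ)^u$ sign patterns. Every network with $s$ neurons is a special case of the fully connected acyclic one, which has $u\le(s+m+1)^2$ parameters.

Fix an input and a choice of active neurons. The input to each neuron, and the output, is then a polynomial of degree at most $s+1$ in the parameters. The signs of these $J\le(s+1)2^{m+s}$ polynomials determine the sign of the output on all inputs. There are therefore at most $2^{O((s+m)^3)}$ patterns.

It follows that $(s+m)^3=\Omega(2^m)$. Since $m=\Theta(\log^Dn)$, some $p_f$ requires $s=n^{\Omega(\log^{D-1}n)}$ neurons. ∎
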